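# Inclusion without Exploration under Strategic Usage

Claude

*Autonomous unpublished manuscript*

## Abstract

When users patronize only the services that classify them positively, a user whom every service rejects produces no data. Shekhtman and Dean (2024) proved that retraining with memory brings such a market to a state of zero observed loss. However, a market that rejects most qualified users can also have zero observed loss. We show that ordinary max-margin retraining avoids this outcome with no exploration and no data sharing. Let $n$ users be drawn from a smooth, well-connected population in $\mathbb R^d$ and labeled by a halfspace, with no margin between the classes. With $m$ services, all but $\mathrm{poly}(m,d,\log n)$ qualified users are served after $\mathrm{poly}(m,d,\log n)$ rounds, however users divide themselves among the services that accept them. The final market has population error $\mathrm{poly}(m,d,\log n)/n$. For Gaussian features and fixed $m$, every max-margin zero-loss state that serves a constant fraction of the population has error $\tilde O(d/n)$. Up to logarithms, this is the best rate possible for a single learner who sees every label.

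## 1 INTRODUCTION

Services built on machine learning obtain their training data from their customers, and customers go where they expect a favorable decision. What a service can learn therefore depends on whom it already accepts and on what its competitors offer.

Consider several lenders that score applicants automatically. An applicant borrows from one of the lenders that would approve her, and only that lender learns whether she repays. A mistaken approval eventually appears as a default. A mistaken rejection by all lenders appears nowhere, so the lenders can have perfect records while many creditworthy people go without credit.

Shekhtman and Dean (2024) introduced *strategic usage* to model this interaction. For $n$ users, $m$ services and realizable labels, they show that retraining with memory reaches a *zero-loss* state within $nm$ rounds. In such a state, the negative users have left and all remaining customers are classified correctly. They observe that this outcome is compatible with serving every positive user, but their theorem does not say how many are served. They also leave open how the finite pool relates to an underlying population.

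In this work, we answer both questions for linear models trained with the hinge loss. The number of positive users left out is polylogarithmic in $n$, and this level is reached in polylogarithmically many rounds. The market as a whole generalizes at the $1/n$ rate of supervised learning, up to logarithms. In fixed dimension, the time to reach an exact zero-loss state also drops from $nm$ to $\mathrm{poly}(m,\log n)$.

The mechanism is that a service accepts every score above $0$, while the hinge loss demands a score of at least $1$ for each remembered positive user. Each service thus accepts a band of new users beyond those it knows. The difficulty is that the band can become too thin to contain anyone. A pair of nearby customers with opposite labels forces a steep score, even if the classifier is badly wrong elsewhere. Our main technical result is that this is unlikely to happen early: a market that still excludes many positive users has accepted only a tiny part of the true decision boundary.

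Section 2 reviews earlier work and Section 3 describes the model. Section 4 gives two examples of exclusion, followed by our two main theorems: Theorem 5 on the dynamics for general populations, and Theorem 6 on all zero-loss states for Gaussian populations. Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 RELATED WORK

**Usage Choices.** The model and the zero-loss criterion are due to Shekhtman and Dean (2024). Ginart et al. (2021), Dean et al. (2022) and Su and Dean (2024) study users who choose a service for its accuracy. In that setting, Narang et al. (2026) show that a learner can converge to arbitrarily poor population risk, and they obtain risk bounds by letting it query its peers. Our users seek acceptance, our services need no such queries, and our guarantee concerns the market's combined decision.

**Selective Labels.** Observing outcomes only for accepted individuals (Lakkaraju et al., 2017) can make mistaken rejections permanent (Kilbertus et al., 2020; Chien et al., 2023). Proposed remedies add exploration (Jiang et al., 2021; Keswani et al., 2024) or alter the retraining objective (Valdrighi et al., 2026). The worst-case online problem is known as apple tasting (Helmbold et al., 2000). We give conditions under which unmodified retraining suffices. To our knowledge, the result is new even for one service.

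**Learning without Exploration.** Greedy contextual bandit algorithms succeed when contexts are sufficiently diverse (Kannan et al., 2018; Bastani et al., 2021), including under one-sided feedback (Harris et al., 2023). Those results use a regression model that can be identified on the accepted region and extrapolated. Noiseless binary labels do not permit this, since all accepted users may carry the same label.

**Expansion.** The use of an expansion property to grow a confidently labeled region comes from co-training and self-training (Balcan et al., 2004; Wei et al., 2021), and we borrow it. In our setting, the radius of expansion is set by the learners' own data and shrinks as they learn. Most of our analysis is devoted to controlling that radius.

## 3 PROBLEM SETTING

There are $n\ge3$ users with features $x_1,\dots,x_n$ drawn independently from a distribution $\mu$ on $\mathbb R^d$. The same users are present in every round. Labels are determined by an unknown function $s(x)=w^*\cdot x+b^*$ with $|w^*|=1$, where $|\cdot|$ is the Euclidean norm. The label is $y=+1$ on $\mathcal P=\{s>0\}$ and $y=-1$ on $\mathcal N=\{s\le0\}$. We write $\#E$ for the number of users in a set $E$, and $E^r$ for the open $r$-neighborhood of $E$.

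A single parameter $\Lambda\ge2$ bounds all constants in our assumptions. The letters $C,C_0,C_1,\dots$ denote absolute constants.

**Assumption 1 (Population).** We have $\mu(\mathcal N)\ge1/\Lambda$, and $\mu$ has a positive $C^1$ density $\pi$ such that:

1. $|\nabla\log\pi(x)|\le\Lambda(1+|x|)$ for all $x$;
2. $\mu(|x|>r)\le2e^{-r/\Lambda}$ for all $r>0$;
3. $\mu(E^r\setminus E)\ge (r/\Lambda)\min\{\mu(E),1-\mu(E)\}$ for all Borel sets $E$ and $r\in(0,1]$.

The last condition is an isoperimetric inequality. It says that the population has no narrow bottleneck.

**Example 1.** The standard Gaussian with $|b^*|\le1$ satisfies Assumption 1 with $\Lambda=O(\sqrt d)$. Its density may be reweighted by any $C^1$ function with values in $[1/a,a]$ and logarithmic gradient at most $a$, at the cost of a factor $\mathrm{poly}(a)$ in $\Lambda$. In particular, multimodal populations are allowed.

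### 3.1 Strategic Users

In round $t\ge0$, service $j$ deploys a score $f_j^t(x)=w_j^t\cdot x+b_j^t$ and accepts $H_j^t=\{f_j^t>0\}$. Define
$$F_t=\max_jf_j^t,\qquad A_t=\{F_t>0\},\qquad K_t=\{F_t\le0\}.$$
The region $K_t$, which every service rejects, is convex. A user in $K_t$ uses no service. A user in $A_t$ is *served*: she uses some nonempty set of the services that accept her.

This covers the best responses in Shekhtman and Dean (2024), where users with linear utility choose a highest score. It also allows choices that are coordinated or depend on labels.

### 3.2 Learning Updates for Services

The memory $\mathcal M_j^t$ of service $j$ consists of its initial *seeds* and all users who used it before round $t$.

**Assumption 2 (Retraining).** For all $j$ and $t$, the score $f_j^t$ has zero hinge loss on $\mathcal M_j^t$, meaning that $yf_j^t(x)\ge1$ there. Moreover,
$$|w_j^t|\le\Lambda/g_j^t,\qquad\text{where } g_j^t=\min\Big\{1,\min_{x\in\mathcal M_j^t}|s(x)|\Big\}.$$

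The first requirement is exactly what loss minimization with any nonzero memory parameter yields in the model of Shekhtman and Dean (2024). The second restricts tie-breaking. The rescaled truth $s/g_j^t$ has zero loss, and a service may not be much steeper than it.

**Example 2.** Write $\theta=(w,b)$, $\theta^*=(w^*,b^*)$ and $g=g_j^t$. The hard-margin support vector machine (SVM) minimizes $|w|$, so $|w|\le1/g$. The minimum-norm rule gives $|w|\le|\theta^*|/g$. The minimum-change rule projects the previous parameters onto the zero-loss set. All such sets up to round $t$ contain $\theta^*/g$, so this rule gives $|w|\le|\theta^0|+2|\theta^*|/g$. All three rules appear in Shekhtman and Dean (2024).

**Assumption 3 (Initialization).** The seeds are finitely many correctly labeled points with $|s|\ge1/\Lambda$. Each service $j$ has a positive seed $z_j$ with $|z_j|\le\Lambda$. The seeds and initial scores are fixed before the pool is drawn, and $\mu(A_0\cap\mathcal P)\ge1/\Lambda$.

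If each service has a positive seed and no seed lies on the true boundary, then this holds for some $\Lambda$ independent of $n$.

### 3.3 Interaction Dynamics

Users and services update alternately.

**Assumption 4 (Unserved users are invisible).** Every score and every usage decision is a measurable function of independent randomness and of the history, indices, features and labels of the users served so far.

Fix the independent randomness. The same functions then define a run on any subset of the pool. By induction, *deleting users who are not served before round $t$ does not change the scores in rounds $0,\dots,t$.*

**Definition 1.** A state is *zero-loss* if every user has zero hinge loss at every service she uses. In particular,
$$\#\{0<F_t<1\}=0\qquad\text{and}\qquad\#(A_t\cap\mathcal N)=0.\tag{1}$$

A round that is not zero-loss adds a user to some memory, so a zero-loss state occurs by round $nm$. We hold the state fixed from then on, in line with the sticky updates of Shekhtman and Dean (2024). We measure the outcome by the number of *excluded* positive users and by the market's population error:
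$$X_t=\#(K_t\cap\mathcal P),\qquad \mathrm{err}_t=\mu(K_t\cap\mathcal P)+\mu(A_t\cap\mathcal N).$$
A positive user who has been served keeps a score of at least $1$ at some service. Hence $X_t$ is non-increasing. A negative user enters a new memory whenever she is served, so she is served in at most $m$ rounds.

## 4 THEORETICAL RESULTS

### 4.1 Importance of Norm Control and Connectivity

Memory alone does not prevent exclusion.

**Proposition 1.** *Suppose that either the norm bound in Assumption 2 or the isoperimetric inequality in Assumption 1 is dropped. Then there are instances with $m=d=1$ and $\Lambda=O(\sqrt{\log n})$ whose final state excludes $\Omega(n)$ positive users in expectation.*

In the first example, the service fits its data by steepening its score without moving its threshold. In the second, an SVM is stranded on one side of a gap in the population. Assumptions 1–4 are in force through Section 4.3.

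### 4.2 Characterizing Exposure of the Boundary

Let $U_t=A_0\cup\dots\cup A_t$ be the region accepted so far, and let $S_\rho=\{|s|\le\rho\}$ be a slab around the true boundary. Set
$$R=3\Lambda\log n,\qquad B=\{|x|\le R\},\qquad\Gamma=100\,d\Lambda^2\log n,$$
$$D=C_1md\log(\Gamma n),\qquad L=1+\log_2n,\qquad W=16m.$$
Call a set *simple* if it has the form $E_1\setminus E_2$, where each $E_i$ is an intersection of at most $m+3$ open or closed halfspaces.

The first lemma contains all the probability needed for Theorem 5. The region $U_t$ can have many facets, so its last two parts rely on Assumption 4 in place of uniform convergence.

**Lemma 2.** *Let $C_1$ be large enough and $\delta\in(0,1)$. With probability at least $1-\delta-3/n$, the following hold.*

- *(i) All users lie in $B$.*
- *(ii) Every simple set $E$ satisfies $\#E\le2n\mu(E)+D$ and $n\mu(E)\le2\#E+D$.*
- *(iii) For all $t$, we have $n\mu(U_t\cap K_t\cap\mathcal P)\le D$.*
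- *(iv) For all $t$ and every power of two $\rho\in[1/n,1]$, if $n\mu(U_t\cap S_\rho\cap B)\le\delta/L$, then $\#(U_t\cap S_\rho)=0$.*

We call this the *good event*. The next lemma says that, while many positive users remain excluded, no service accepts much of the region just below the true boundary.

**Lemma 3.** *On the good event, suppose that $\mu(K_r\cap\mathcal P)\ge\varepsilon\ge2D/n$ for all $r\in[t,t+W]$. Then for every $j$,*
$$n\mu\big(H_j^t\cap\{-\varepsilon/\Gamma^4\le s\le0\}\big)\le11D.$$

*Proof Sketch.* A service that accepts this region also accepts positive users just above it, and those users remain accepted. Since $K_r$ is convex and reaches well into $\mathcal P$, a constant fraction of the negative users beneath them must remain accepted too. But no negative user is served more than $m$ times.

This estimate for one round controls the entire past.

**Lemma 4.** *Under the hypotheses of Lemma 3, every $\rho\le\varepsilon/\Gamma^6$ satisfies*
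$$n\mu(U_t\cap S_\rho\cap B)\le mD\Gamma^6\,\rho/\varepsilon .$$

The right side depends on $n$ only through logarithms. The slab may contain on the order of $n\rho$ users, yet the market is unlikely to have served any of them when $\rho$ is a small polylogarithmic fraction of $\varepsilon$.

### 4.3 Convergence

**Theorem 5.** *There is $Q\le(md\Lambda\log n)^{C}$ such that, for each $\delta\in(0,1)$, the following hold with probability at least $1-\delta-3/n$.*

- *(a) In every round $t\ge Q/\delta$, at most $Q/\delta$ positive users are excluded.*
- *(b) The final zero-loss state excludes at most $Q/\delta$ positive users and has population error at most $Q/(\delta n)$.*
- *(c) Negative users are served in at most $Q^d$ rounds. If users choose only services with the highest score, then a zero-loss state is reached within $3Q/\delta+Q^d$ rounds.*

*Proof Sketch.* Suppose that the excluded mass is at least $\varepsilon$. By Lemma 4, no service has seen a user within $\varepsilon/\mathrm{polylog}(n)$ of the true boundary. This bounds the slope of every score. Isoperimetry then places $\varepsilon n/\mathrm{polylog}(n)$ positive users in the band $\{0<F_t<1\}$, and all of them are being served for the first time. Exclusion therefore decays geometrically. Part (c) uses a separate covering argument.

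### 4.4 All Zero-Loss States for Gaussian Populations

For Gaussian features, we obtain the optimal dependence on dimension. We can also drop every assumption about how the state was reached.

**Theorem 6.** *Let $\mu=N(0,I_d)$, $|b^*|\le1$ and $\beta,\delta\in(0,1/2)$. With probability at least $1-\delta-1/n$, the following holds simultaneously for all $m$-tuples of subsets of the pool, each containing both labels. Let $f_j$ be the hard-margin SVM of the $j$th subset, and let $F=\max_jf_j$. If $F$ satisfies (1) and $\mu(F>0)\ge\beta$, then*
$$\mathrm{err}\le\Big(\frac{m\log n}{\beta\delta}\Big)^{C}\frac dn,\qquad X\le\Big(\frac{m\log n}{\beta\delta}\Big)^{C}d .$$

For fixed $m$, $\beta$ and $\delta$, the error is $\tilde O(d/n)$. Any learner given all $n$ labels has worst-case error $\Omega(d/n)$ for $2\le d\le n$, already for halfspaces through the origin (Long, 1995).

The subsets in Theorem 6 are arbitrary. Even a far-sighted coalition that knows the whole pool and decides which service sees whom cannot create a zero-loss market that is both sizable and inaccurate.

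*Proof Sketch.* Since the band $\{0<F<1\}$ is empty, some SVM has margin $\tilde O(d/n)$. The convex hulls of its positive and negative examples must then nearly touch. We show that the hulls can come this close only near the center of the population. A hyperplane through such a point cannot tilt away from the truth without accepting negative users.

## 5 CONCLUSION & DISCUSSION

Memory lets a market correct its false approvals. We have shown that the margin of the hinge loss lets it correct false rejections as well, although it never observes them. In a well-connected population, the two together bring uncoordinated services to nearly the statistical performance of one fully informed learner. Proposition 1 shows one situation where intervention is still needed: a qualified group separated from existing customers by a gap in feature space.

Our results have several limitations. They concern linear scores, noiseless labels and smooth densities of full support. They bound the error of the market, and an individual service may remain inaccurate. The polynomial $Q$ has high degree, so the bounds describe scaling and are not numerically sharp. Finally, Theorem 5(c) is exponential in $d$. We do not know whether SVMs remove the last negative users in $\mathrm{poly}(m,d,\log n)$ rounds.

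## A Missing Proofs

### A.1 Counter-Examples

*Proof of Proposition 1.* Let $s(x)=x$ in both examples.

Without the norm bound, take $\mu=N(0,1)$, the single seed $2$, and $f^0(x)=x-1$. After round $0$, the score $c(x-1)$ has zero loss on the memory for large enough $c$. Deploying it gives a zero-loss state that excludes every user in $(0,1]$.

Without isoperimetry, let $a=2\sqrt{\log n}$ and $\mu=\frac12N(0,1)+\frac12N(4a,1)$. Use the SVM with seeds $-1$ and $4a$. The other assumptions hold with $\Lambda=O(a)$. With probability at least $1-1/n$, no user lies in $[a,3a]$. In that case, by induction, the threshold is always the midpoint of $-1$ and a point of $(3a,4a]$. It therefore stays in $[a,3a]$, and every user in $(0,a)$ is excluded. ∎

### A.2 The Good Event

Assumption 1 gives $\mu(B^c)\le n^{-2}$ and $\mathbb E|x|\le2\Lambda$. The marginal density of $\mu$ in any unit direction is at most its total variation, which is at most $\mathbb E|\nabla\log\pi|\le3\Lambda^2$. Hence
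$$\mu(\text{any slab of width }r)\le3\Lambda^2r\le\Gamma r/30.\tag{2}$$
We also use $3R\le\Gamma/(10\Lambda)$ throughout.

*Proof of Lemma 2.* Part (i) fails with probability at most $1/n$.

**Part (ii).** Suppose that a class of sets has at most $\Pi$ traces on any $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-1/n$, every set $E$ in the class satisfies
$$|n\mu(E)-\#E|\le2\sqrt{\max\{n\mu(E),\#E\}\,\log(8n\Pi)}.$$
For simple sets, $\log\Pi=O(md\log n)$. This proves (ii), for any $\mu$, even with $D$ replaced by some $D_0=O(md\log n)$.

**Part (iii).** We first claim that, for a fixed set $E$ and $a>0$,
$$\Pr\big[\exists t:\ \mu(E\cap U_t)\ge a\text{ and }\#(E\cap U_t)=0\big]\le e^{-na}.\tag{3}$$
We may assume that $\mu(E)\ge a$. Run the dynamics on the users outside $E$, obtaining regions $\tilde U_r$. Let $V=E\cap\tilde U_r$ for the first $r$, if any, at which this set has mass at least $a$. On the event in (3), the two runs agree through round $t$, so $V$ exists and contains no user.

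Condition on which users lie in $E$ and on the features of the others. Then $V$ is fixed, and the users in $E$ are independent with law $\mu(\cdot\mid E)$. The probability in (3) is therefore at most $\mathbb E(1-a/\mu(E))^{\#E}=(1-a)^n$, proving the claim.

Next, let $\zeta=1/(\Gamma n)$. Consider affine functions with unit normal and intercept in $[-R,R]$. They have a $\zeta$-net of size $(\Gamma n)^{O(d)}$ in the supremum norm on $B$. If $f'$ approximates $f$, then $\{f'\le-\zeta\}\cap B$ is contained in $\{f\le0\}\cap B$. By (2), the difference has mass at most $1/n$. Halfspaces that contain or miss $B$ are approximated by $B$ or $\emptyset$.

Intersecting these approximations gives a fixed family of $(\Gamma n)^{O(md)}$ sets. Every possible $K_t\cap\mathcal P$ contains a member $E$ of the family whose mass is smaller by at most $(m+1)/n$. Apply (3) with $a=D/(2n)$ to the whole family. No user lies in $U_t\cap K_t\cap\mathcal P$, since served positive users remain served. Thus (iii) fails with probability at most $1/n$ when $C_1$ is large.

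**Part (iv).** Fix $\rho$, and let $E=S_\rho\cap B$ and $a=\delta/(Ln)$. Run the dynamics without user $i$. Let $V_i$ be the union of those sets $E\cap\tilde U_r$ that have mass at most $a$. These sets are nested, so $\mu(V_i)\le a$. Moreover, $V_i$ is independent of $x_i$.

Suppose that $x_i\in E\cap U_t$ and $\mu(E\cap U_t)\le a$. In the first round $r\le t$ that serves $i$, we have $U_r=\tilde U_r$, and hence $x_i\in V_i$. This has probability at most $a$. A union bound over $n$ users and at most $L$ values of $\rho$, together with (i), proves (iv). ∎

### A.3 Exposure of the Boundary

Call $T(x)=cx+v$ a *small move* on a set $V\subseteq B$ if $1-1/\Gamma\le c\le1$ and $|T(x)-x|\le2/\Gamma$ on $V$.

**Lemma 7.** *A small move satisfies $\mu(TV)\ge\mu(V)/2$. Further, let $T_\lambda$ be a small move on $V$ for each $\lambda$ in an interval of length $\ell$. Suppose that $T_\lambda V\subseteq Y\cap\{|h-\lambda\sigma|\le r\}$ for a set $Y$, an affine function $h$ and $\sigma\ne0$. Then*
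$$\mu(V)\le\frac{4r}{\ell|\sigma|}\,\mu(Y).$$

*Proof.* The Jacobian is at least $1-d/\Gamma\ge0.99$. The function $\log\pi$ changes by at most $2\Lambda(R+2)/\Gamma\le0.1$. This proves the first claim. For the second, integrate $\mu(V)/2\le\mu(Y\cap\{|h-\lambda\sigma|\le r\})$ over $\lambda$. Each point of $Y$ is counted for a set of $\lambda$ of length at most $2r/|\sigma|$. ∎

In the next two proofs, each $H_j^t$ contains its seed and misses the nonempty set $K_t$. Each score is therefore nonconstant, and we rescale it to have unit normal.

*Proof of Lemma 3.* Write $H=H_j^t=\{f>0\}$, $\eta=\varepsilon/\Gamma^4$ and $E=H\cap\{-\eta\le s\le0\}$. Fix $r\in[t,t+W]$. Since $H\subseteq U_r$, part (iii) gives
$$\mu(H\cap K_r\cap\mathcal P)\le D/n.$$
Thus $(K_r\setminus H)\cap\mathcal P$ has mass at least $\varepsilon/2>\varepsilon/30+n^{-2}$. By (2), it contains a point $z\in B$ with $s(z)\ge\varepsilon/\Gamma$.

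Write the normal of $f$ as $uw^*+v$ with $v\perp w^*$. For $x\in E\cap B$, set
$$x'=x+\frac{v}{\Gamma|v|},\qquad x''=(1-\lambda)x'+\lambda z,\qquad\lambda=\frac2{\Gamma^3},$$
where $x'=x$ if $v=0$. Both $x\mapsto x'$ and $x\mapsto x''$ are small moves. We have $x'\in E$ and $|v|\le\Gamma f(x')$.

We claim that $x''\in H\cap\mathcal P$. First, $s(x'')\ge-\eta+2\eta>0$. Next, every $q\in B$ satisfies $|q-x'|\le3R$ and
$$f(q)=f(x')+v\cdot(q-x')+u\,(s(q)-s(x')).$$
Take $q=z_j$, for which $f(z_j)>0$ and $s(z_j)-s(x')\ge1/\Lambda$. This gives
$$\max\{-u,0\}\le\Lambda(1+3R\Gamma)f(x')\le\Gamma^2f(x').$$
Now take $q=z$, for which $0<s(z)-s(x')\le3R$. This gives
$$f(z)\ge-3R(\Gamma+\Gamma^2)f(x')\ge-\Gamma^3f(x')/5.$$
Hence $f(x'')\ge(1-\lambda-2/5)f(x')>0$, proving the claim.

If $x'\in K_r$, then $x''\in H\cap K_r\cap\mathcal P$ by convexity of $K_r$. Otherwise $x'\in E\cap A_r$. Applying Lemma 7 to these two parts of $E\cap B$ yields
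$$\mu(E\cap B)\le2D/n+2\mu(E\cap A_r).$$
By (ii), it follows that $n\mu(E)\le4\#(E\cap A_r)+5D$.

Sum this over $r=t,\dots,t+16m-1$. The users in $E$ are negative, so each is served at most $m$ times. Using (ii) again,
$$16m\,n\mu(E)\le4m\,\#E+80mD\le8m\,n\mu(E)+84mD.$$
Therefore $n\mu(E)\le11D$. ∎

*Proof of Lemma 4.* Write $f_j=f_j^t$ and $w_j=w_j^t$. Let $\kappa=\varepsilon/(3\Gamma^4)$, so that $\rho\le\kappa$. As above, fix $z\in K_t\cap B$ with $s(z)\ge\varepsilon/\Gamma$. The set $U_t\cap S_\rho\cap B$ is covered by the $2m$ sets
$$V_j=S_\rho\cap B\cap\{f_j>-\kappa\},\qquad V_j'=S_\rho\cap B\cap\{\max_kf_k\le-\kappa\}\cap\bigcup_{r\le t}H_j^r .$$

**Points accepted or nearly accepted now.** Suppose that $V_j$ contains a point $x$, and let $\alpha=|w_j-w^*|$. Then
$$2R\alpha\ge(w^*-w_j)\cdot(z-x)=s(z)-s(x)-f_j(z)+f_j(x)\ge\frac{\varepsilon}{2\Gamma},$$
so $\alpha\ge\varepsilon/\Gamma^2$. For $\lambda\in[\kappa,2\kappa]$, translate $V_j$ by $2\lambda(w_j-w^*)/\alpha^2$. The translation has length at most $4\kappa/\alpha\le2/\Gamma$, so it is a small move. It raises $f_j$ by $\lambda$ and lowers $s$ by $\lambda$. The image therefore lies in $H_j^t\cap\{-3\kappa\le s\le0\}$ and in $\{|s+\lambda|\le\rho\}$. Lemmas 3 and 7 give
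$$n\mu(V_j)\le44D\rho/\kappa.$$

**Points accepted earlier and firmly rejected now.** For $\lambda\in[\kappa/(2\Gamma),\kappa/\Gamma]$, apply the small move $x\mapsto(1-\lambda)x+\lambda z_j$ to $V_j'$. The image has three properties.

- It lies in $K_t$, because points move by at most $\kappa$.
- It lies in $U_t$, because every $H_j^r$ is convex and contains $z_j$.
- It lies in $\{|s-\lambda s(z_j)|\le\rho\}$, which is contained in $\mathcal P$ because $\rho<\kappa/(2\Gamma\Lambda)$.

Part (iii) and Lemma 7 give $n\mu(V_j')\le8\Gamma\Lambda D\rho/\kappa$.

Summing over $j$ gives $3\Gamma^4(44+8\Gamma\Lambda)\,mD\rho/\varepsilon\le mD\Gamma^6\rho/\varepsilon$. ∎

### A.4 Convergence

We work on the good event.

*Proof of Theorem 5(a) and (b).* Let $Q_0=64mDL\Gamma^6\Lambda^3$. We claim that for $t\ge1$,
$$X_{t+W}\ge2DQ_0/\delta\quad\Longrightarrow\quad X_{t-1}\ge(1+\delta/Q_0)X_{t+W}.\tag{4}$$
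Assume the left side, and put $X=X_{t+W}$ and $\varepsilon=X/(4n)\ge2D/n$. For $r\le t+W$, monotonicity and (ii) give $\mu(K_r\cap\mathcal P)\ge(X-D)/(2n)\ge\varepsilon$. So Lemma 4 applies.

Let $\rho$ be the largest power of two not exceeding $\delta\varepsilon/(mDL\Gamma^6)$. Then
$$\frac{n\rho}{8\Lambda^3}\ge\frac{\delta X}{Q_0}\ge2D.\tag{5}$$
In particular, $1/n\le\rho\le\varepsilon/\Gamma^6$. Lemma 4 gives $n\mu(U_t\cap S_\rho\cap B)\le\delta/L$. By (iv), no user in $S_\rho$ has been served. No seed lies in $S_\rho$ either. Assumption 2 now shows that the actual, unnormalized score $F_t$ is $(\Lambda/\rho)$-Lipschitz.

Apply isoperimetry to $E=K_t\cup\mathcal N$ with radius $\rho/\Lambda$. We have $\mu(E)\ge1/\Lambda$. By (iii) and $n\ge X\ge2\Lambda D$,
$$1-\mu(E)=\mu(A_t\cap\mathcal P)\ge\mu(A_0\cap\mathcal P)-D/n\ge1/(2\Lambda).$$
Thus $E^{\rho/\Lambda}\setminus E$ has mass at least $\rho/(2\Lambda^3)$.

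A point of this set that is near $K_t$ belongs to $Z=\{0<F_t<1\}\cap\mathcal P$. A point that is near $\mathcal N$ belongs to $A_t\cap S_\rho$, which has mass at most $2/n$. By (ii) and (5),
$$\#Z\ge\frac12\Big(\frac{n\rho}{2\Lambda^3}-2-D\Big)\ge\frac{n\rho}{8\Lambda^3}\ge\frac{\delta X}{Q_0}.$$
Every previously served positive user has $F_t\ge1$. The users in $Z$ are therefore served for the first time in round $t$, and $X_{t-1}\ge X_t+\#Z$. This proves (4).

If $X_T\ge2DQ_0/\delta$, iterating (4) gives $n\ge(1+\delta/Q_0)^{\lfloor T/(W+1)\rfloor}$. Hence $T=O(mQ_0\log(n)/\delta)$, which proves (a).

The final state is repeated forever, so (a) bounds the number $X$ of users it excludes. By (1) and (ii), its error is at most $(2X+2D)/n$. Enlarging $Q$ proves (b). ∎

*Proof of Theorem 5(c).* Rescale nonconstant scores to have unit normal, and let $\Delta(f)=\sup_B|f-s|$.

Discard the at most $m$ rounds in which some service receives its first negative user. After such a round, that service's score and $s$ both vanish somewhere in $B$, so $\Delta\le4R$. Also discard the rounds in which a service with $\Delta\le1/n$ receives a negative user. Such a user lies in $\{-1/n\le s\le0\}$. By (2) and (ii), there are at most $m(6\Lambda^2+D)$ of these rounds.

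Consider a remaining round in which $k\ge1$ negative users are served. Let $f$ be the score of a service that receives a negative user $x$. Write $\Delta=\Delta(f)$ and $\lambda=1/(64m\Gamma^3)$.

**Few negative users lie near the threshold.** We claim that
$$\#\big(\mathcal N\cap\{|f|\le\lambda\Delta\}\big)\le\frac{k}{2m}+2D.\tag{6}$$
Let $w$ be the normal of $f$ and let $\alpha=|w-w^*|$. Then $\Delta\le f(x)+|s(x)|+2R\alpha$ and $|s(x)|\le2R$. We choose a point $z$ as follows.

- If $\alpha\le\Delta/(8R)$, let $z=x+|s(x)|w^*$. Since $w\cdot w^*\ge1-\alpha$, we have $f(z)\ge\Delta-4R\alpha\ge\Delta/2$.
- Otherwise, let $z=x+(w-w^*)/\alpha$. Then $f(z)\ge\alpha/2\ge\Delta/(16R)$.

In both cases $z\in\mathcal N$, $|z|\le3R$ and $f(z)\ge\Delta/\Gamma$.

Let $V=B\cap\mathcal N\cap\{|f|\le\lambda\Delta\}$. For $\tau\in[1/(2\Gamma^2),1/\Gamma^2]$, the small move $q\mapsto(1-\tau)q+\tau z$ sends $V$ into
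$$\mathcal N\cap\{f>0\}\cap\{|f-\tau f(z)|\le\lambda\Delta\}.$$
Lemma 7 and (ii) give $n\mu(V)\le8\Gamma^3\lambda(2k+D)=(2k+D)/(8m)$. Adding $\mu(B^c)$ and applying (ii) proves (6).

**Counting rounds.** Divide the scores with $1/n<\Delta\le4R$ into dyadic ranges of $\Delta$. By a volume bound in dimension $d+1$, each range splits into at most $(1+8/\lambda)^{d+1}$ cells such that $\sup_B|f-f'|\le\lambda\Delta(f)$ for all $f,f'$ in one cell. There are $(m\Gamma)^{O(d)}$ cells in total. We charge each remaining round that serves a negative user to a service and its current cell.

Suppose that $k>4mD$. The sets in (6), over all receiving services, contain fewer than $k$ users. Some service therefore receives a negative user $x$ with $f(x)>\lambda\Delta(f)$. Every score in its cell accepts $x$, so the service never returns to that cell. Each service–cell pair is charged at most once in this way.

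Suppose that $k\le4mD$, and charge any service that receives a negative user. All negative users accepted by scores in its cell lie in $\{f>-\lambda\Delta(f)\}$. By (6), there are at most $8mD$ of them. Each charge adds one to the service's memory, so each pair is charged at most $8mD$ times in this way.

The total number of rounds that serve a negative user is thus $(m\Gamma)^{O(d)}\le Q^d$, after enlarging $Q$.

Finally, suppose that users choose a highest score. Then previously served positive users incur no loss. A round that is not zero-loss must serve either a negative user or a new positive user. By (a), at most $Q/\delta$ rounds after round $\lceil Q/\delta\rceil$ serve a new positive user. The claimed bound follows. ∎

### A.5 Gaussian Populations

We use two known results.

First, the hard-margin SVM hyperplane is the perpendicular bisector of a closest pair $z^+,z^-$ in the convex hulls of the two classes, and $|z^+-z^-|=2/|w|$ (Bennett and Bredensteiner, 2000).

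Second, let $G$ be a $k\times n$ standard Gaussian matrix, let $T\subset\mathbb R^n$ be bounded, and let $g\sim N(0,I_n)$. For $u\ge0$, with probability at least $1-e^{-u^2}$,
$$\sup_{a\in T}\big||Ga|-\sqrt k|a|\big|\le C_0\Big(\mathbb E\sup_{a\in T}g\cdot a+u\sup_{a\in T}|a|\Big)\tag{7}$$
(Liaw et al., 2016, Theorem 1.4). Step 2 below is a weighted version of the standard use of (7) to bound random sections of the $\ell_1$ ball.

*Proof of Theorem 6.* Let $\Xi=m\log n/(\beta\delta)\ge4$. With probability at least $1-1/n$, part (ii) of Lemma 2 holds with $D_0=O(md\log n)$ in place of $D$. Put $\rho=C_2D_0/(\beta n)$ for a large constant $C_2\ge20$. We may assume that $\rho\le1$, since otherwise the theorem is trivial.

**Step 1: some service has a small margin.** Let $K=\{F\le0\}$. By (1) and (ii), the sets $\{0<F<1\}$ and $\mathcal N\setminus K$ each have mass at most $D_0/n$. Hence $\mu(K)\ge0.15-D_0/n\ge0.1$, while $1-\mu(K)\ge\beta$.

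Gaussian isoperimetry gives $\mu(K^\rho\setminus K)=\Omega(\rho\beta)$, which exceeds $D_0/n$ for large $C_2$. If every $|w_j|$ were at most $1/\rho$, this set would lie in $\{0<F<1\}$, a contradiction. So some service has a closest pair with $|z^+-z^-|\le2\rho$.

**Step 2: close pairs are central.** Let $u^2=C_3\log\Xi$ for a large constant $C_3$. We show that, with probability at least $1-\delta$, every pair $z^+,z^-$ in the convex hulls of the positive and negative users with $|z^+-z^-|\le2\rho$ satisfies $|z^+|=O(u)$.

Such a pair has $0<s(z^+)\le2\rho$, so $|w^*\cdot z^+|\le3$. This settles $d=1$. Otherwise, let $k=d-1$, and let the columns of $G$ be the components of the $x_i$ orthogonal to $w^*$. The matrix $G$ is independent of the numbers $s_i=s(x_i)$. Define
$$c_i=1+|s_i|/\rho,\qquad\|a\|_*=\sum_ic_i|a_i|,\qquad J=\sum_ie^{-|s_i|/\rho}.$$
Since $\mathbb EJ\le n\rho$, we have $J\le2n\rho/\delta=O(\Xi k)$ with probability at least $1-\delta/2$. Condition on such values of the $s_i$. Let $c=1/(6C_0)$. For large $C_3$,
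$$u\ge1,\qquad e^{-u^2}\le\delta/2,\qquad Je^{-u^2/2}\le c^2k.$$

Consider $T=\{a:u\|a\|_*+c\sqrt k|a|\le1\}$, which has radius at most $1/u$. Put $\xi_i=\max\{|g_i|-uc_i,0\}$. Then
$$g\cdot a\le u\|a\|_*+|\xi||a|,\qquad\mathbb E|\xi|^2\le\sum_ie^{-u^2c_i^2/2}\le Je^{-u^2/2}\le c^2k.$$
It follows that $\mathbb E\sup_{a\in T}g\cdot a\le2$. By (7) and homogeneity, with probability at least $1-\delta/2$, every $a\in\mathbb R^n$ satisfies
$$\big||Ga|-\sqrt k|a|\big|\le3C_0u\|a\|_*+\tfrac12\sqrt k|a|.\tag{8}$$

Let $a^+,a^-$ be convex weights representing $z^+,z^-$, and let $a=a^+-a^-$. The two weight vectors have disjoint supports, and
$$|Ga|\le2\rho\le2,\qquad\|a\|_*=2+\frac{s(z^+)-s(z^-)}{\rho}\le4.$$
Applying (8) to $a$ gives $\sqrt k|a|=O(u)$. Since $|a^+|\le|a|$ and $\|a^+\|_*\le4$, applying (8) to $a^+$ gives $|Ga^+|=O(u)$. Thus $|z^+|=O(u)$.

**Step 3: this service is accurate.** Rescale the score from Step 1 to $f(x)=w\cdot x+b$ with $|w|=1$. Let $z=z^+$ and $\alpha=|w-w^*|$. Both $f(z)$ and $s(z)$ lie in $(0,2\rho]$. Also $w\cdot w^*>0$, because $w$ is a positive multiple of $z^+-z^-$.

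Suppose that $\alpha\ge16\rho$. The vectors $e_1=(w-w^*)/\alpha$ and $e_2=(w+w^*)/|w+w^*|$ are orthonormal, and their span contains $w$ and $w^*$. Consider the region
$$1\le(x-z)\cdot e_1\le2,\qquad|(x-z)\cdot e_2|\le\alpha/8.$$
On it, $f\ge\alpha/2-\alpha/8>0$ and $s\le2\rho-\alpha/2+\alpha/8<0$. The region therefore lies in $\mathcal N\setminus K$. Bounding its Gaussian mass from below in the plane of $e_1,e_2$ gives
$$\Omega(\alpha)\,e^{-(|z|+3)^2/2}\le D_0/n\le\rho.$$
Whether or not $\alpha\ge16\rho$, we conclude that $\alpha\le e^{O(u^2)}\rho=\Xi^{O(1)}d/n$. Moreover, $|b-b^*|\le2\rho+\alpha|z|$.

Under the standard Gaussian, translating a hyperplane by $r$ or rotating it about the origin by an angle $r$ sweeps out mass $O(r)$. Hence
$$\mu(K\cap\mathcal P)\le\mu(\{f\le0\}\cap\mathcal P)=O(\alpha+|b-b^*|)\le\Xi^{O(1)}d/n.$$
Adding $\mu(\mathcal N\setminus K)\le D_0/n$ bounds the error, and (ii) bounds $X$. The events used do not depend on the choice of subsets, so the conclusion holds for all choices simultaneously. ∎
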